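# Sharp Gluing Inequalities for Neural Net Distance with Partially Observed Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Measure consistency regularization (MCR) imputes missing features so that the completed data resemble a fully observed sample. Its error bound contains a compatibility cost $\xi$, the smallest joint discrepancy that any imputation can reach. In practice, $\xi$ is replaced by the discrepancy $\eta$ between the observed features alone. We ask how large $\xi$ can be when $\eta$ is small.

For critics with one head per label, a linear bound holds uniformly over label sets only when the marginal distance is equivalent to a Wasserstein distance. For two-layer ReLU critics and $d$ observed features, the worst case is $\xi\asymp\eta^{2/(d+1)}$ for every fixed finite label set, and $\xi\asymp\eta^{2/(d+3)}$ over all bounded label sets. We also find the exact exponents for higher ReLU powers and for smooth Matérn kernels. The main tool is a sharp approximation theorem: every convex Lipschitz function on a ball is within $\delta$ of a two-layer ReLU network of norm $O(\delta^{-(d-1)/2})$. This theorem also improves the stability exponent in Aleksandrov's projection theorem.

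**Index Terms:** Imputation, Neural Net Distance, Gluing Lemma, Convex Functions

## I. Introduction

Suppose that a dataset $\mathbf D_l$ contains $n$ complete records $(x,z)$, while a dataset $\mathbf D_u$ contains $m$ records with $z$ missing. MCR trains an imputer $f\in\mathcal F$ with a penalty on the distance between the complete and the imputed records. Wang and Shahrampour [1] analyze this method for the neural net distance (NND) [2]. Whether their bound favors MCR depends on the compatibility cost
$$\xi=\inf_{f\in\mathcal F}d_{\mathcal G}(\pi_l,\pi_u^f).$$
Since $\xi$ is hard to compute, their diagnostic uses the distance $\eta$ between the two empirical laws of $x$. They note that $\eta\le\xi$ and make no claim in the other direction.

The other direction is a basic question about the distance. *If a critic can barely tell two samples of $x$ apart, can the missing features be filled in so that it can barely tell the completed samples apart?* For the Wasserstein distance the answer is yes, because labels can be carried along an optimal coupling. This is the gluing construction of optimal transport [3]. An NND supplies no such coupling. Our contributions are as follows.

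- We characterize the distances that glue without loss, or with a loss bounded over all label sets (Theorem 2).
- We determine the loss for two-layer critics and Matérn kernels, with no logarithmic gaps (Theorems 3 and 5).
- We prove a sharp comparison between convex test functions and single neurons (Theorem 4), and apply it to convex bodies (Corollary 6).
- We turn the marginal proxy into a valid upper bound on $\xi$. We also show that the proxy can be $O(n^{-1/2})$ while $\xi\gtrsim n^{-1/(d+1)}$ (Corollary 7).

### Preliminaries and Notations

We write $\pi g=\int g\,d\pi$ and $d_{\mathcal G}(\pi,\pi')=\sup_{g\in\mathcal G}|\pi g-\pi'g|$. As in [1], $\pi_l$ is the empirical measure of $\mathbf D_l$, and $\pi_u^f$ is that of $\mathbf D_u$ imputed by $f$. The $x$-marginal of $\pi$ is $\pi(x)$. The letters $\mu,\mu'$ denote laws of $x$, and $\nu=\mu-\mu'$. We call $z$ the label. Vector norms $|\cdot|$ are Euclidean and matrix norms are operator norms. Unless stated otherwise, $c,C>0$ depend only on $d$ and on the power $\ell$ defined below.

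## II. The Compatibility Cost and Its Marginal Proxy

### A. Critic Classes

**Assumption 1.** $\mathcal X$ is the closed unit ball of $\mathbb R^d$, with $d\ge2$. The set $\mathcal Z$ is a compact subset of the unit ball of $\mathbb R^{d_z}$ with at least two points. Critic classes are symmetric, uniformly bounded and uniformly Lipschitz.

This assumption is in force throughout. Our main example, for an integer $\ell\ge1$, is
$$\mathcal G_\ell=\{\pm(w\cdot x+v\cdot z-b)_+^\ell:\ |w|\le1,\ |v|\le1,\ |b|\le3\}.$$
Its convex hull defines the same distance, so this covers two-layer networks of any width whose output weights have $\ell_1$-norm at most one. The proxy $\eta(\mu,\mu')$ is the distance defined by the critics with $v=0$.

### B. A Dual Formula

Define the relaxed cost and its worst-case modulus by
$$\bar\xi(\pi,\mu')=\inf_{\pi'(x)=\mu'}d_{\mathcal G}(\pi,\pi'),\qquad \omega_{\mathcal Z}(\varepsilon)=\sup\{\bar\xi(\pi,\mu'):\eta(\pi(x),\mu')\le\varepsilon\}.$$
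For the observed data, $\xi\ge\bar\xi(\pi_l,\pi_u(x))$ whatever $\mathcal F$ is. Upper bounds on $\xi$ need an interpolation condition of the kind used in [1].

**Assumption 2.** The points of $\mathbf D_u$ are distinct, and $\mathcal F$ realizes every assignment of labels to them.

**Lemma 1.** *Let $g^\vee(x)=\max_{z\in\mathcal Z}g(x,z)$. Then*
$$\sup_{\pi(x)=\mu}\bar\xi(\pi,\mu')=\sup_{g\in\operatorname{conv}\mathcal G}\nu g^\vee.\tag{1}$$
*Under Assumption 2, $\xi\le\bar\xi(\pi_l,\pi_u(x))+2\mathfrak R_m$, where $\mathfrak R_m$ is the largest empirical Rademacher complexity of $\mathcal G$ on $m$ points.*

*Proof.* The laws with marginal $\mu'$ form a weakly compact convex set. By measurable selection, the maximum of $\pi'g$ over this set is $\mu'g^\vee$. Sion's minimax theorem therefore gives
$$\bar\xi(\pi,\mu')=\sup_{g\in\operatorname{conv}\mathcal G}(\pi g-\mu'g^\vee).$$
Maximizing over $\pi$ proves (1). For the last claim, draw the labels of $\mathbf D_u$ independently from the conditional laws of an optimal $\pi'$. Symmetrization gives $\mathbb E\,d_{\mathcal G}(\pi',\pi_u^f)\le2\mathfrak R_m$. ∎

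For $\mathcal G_\ell$, the contraction inequality gives $\mathfrak R_m\le Cm^{-1/2}$.

## III. Literature Review

**I) Extending Indistinguishable Distributions:** The minimax argument in Lemma 1 is classical [4]. Gentry and Wichs [5] use such an argument to attach short auxiliary strings to computationally indistinguishable distributions. Their hypothesis involves larger circuits than their conclusion. We keep the architecture fixed and measure the loss in accuracy.

**II) Neural Net Distance:** Zhang et al. [6], using Bach's approximation results [7], bound the bounded Lipschitz distance by $\eta^{2/(d+2\ell+1)}$, up to logarithms. The results of [8], [9] remove the logarithms, and [10] treats the related max-sliced distance. Through Wasserstein gluing, these works give $\bar\xi\lesssim\eta^{2/(d+2\ell+1)}$. Theorem 3 identifies when this can be improved to the optimal exponent $2/(d+2\ell-1)$.

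**III) Convex Test Functions:** Comparing convex functions with ReLU ridge functions is, in projective coordinates, a stability problem for the cosine transform. It was studied by Bourgain and Lindenstrauss [11] and by Hug and Schneider [12]. The strongest result we know is Kiderlen's [13], which uses the fact that support functions have almost $3/2$ derivatives in $L^2$. In our normalization, that method gives the exponents below $2/(d+2)$, and it needs only $L^2$ control of the transform. An NND gives uniform control, for which we obtain the sharp exponent $2/(d+1)$.

Our proof draws on several known ideas:

- Radon representations of networks [9], [14];
- the regularity of log-Laplace transforms of log-concave measures, and the integration of their Hessian determinants [15], [16];
- counting in position and slope together, as in Dudley's approximation of convex bodies [17];
- partitions of unity for slowly varying metrics [18].

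## IV. Sharp Analysis of the Compatibility Cost

### A. Linear Regime

In this subsection, let $\eta$ be the distance of any critic class on $\mathcal X$, not identically zero. Let $\rho(x,y)=\eta(\delta_x,\delta_y)$, and let $W_\rho\ge\eta$ be the $1$-Wasserstein distance for this pseudometric. Following Müller [19], let
$$\mathcal B=\{u\in C(\mathcal X):|\nu u|\le\eta(\mu,\mu')\text{ for all }\mu,\mu'\}.$$
For $K$ labels, use the joint critics with one head per label: $g(x,j)=u_j(x)$, where $u_j\in\mathcal B$ and $|u_j|\le\max\rho$. Let $\kappa_K$ be the least constant for which $\bar\xi\le\kappa_K\eta$ always holds, and let $\kappa=\sup_K\kappa_K$.

**Theorem 2.** *We have $\kappa\le\sup_{\mu,\mu'}W_\rho/\eta\le\kappa^2$. Moreover, $\kappa_2=1$ if and only if $\eta=W_\rho$.*

Thus the proxy equals the relaxed cost for the Wasserstein distance, which is the main penalty in the experiments of [1]. Conversely, if $\kappa$ is finite, the marginal distance has the sampling rate of $W_\rho$.

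### B. Hölder Regime

**Theorem 3.** *Let $\mathcal G=\mathcal G_\ell$ and $0<\varepsilon\le1$.*

1. *For every $\mathcal Z$,*
$$\omega_{\mathcal Z}(\varepsilon)\ge c\operatorname{diam}(\mathcal Z)\,\varepsilon^{2/(d+2\ell-1)}.$$
*The example has two labels, determined by $x$.*
2. *If $\ell=1$ and $\mathcal Z$ is finite, then $\omega_{\mathcal Z}(\varepsilon)\le C|\mathcal Z|\,\varepsilon^{2/(d+1)}$. If $\ell\ge2$, then $\omega_{\mathcal Z}(\varepsilon)\le C\varepsilon^{2/(d+2\ell-1)}$ for every $\mathcal Z$.*
3. *If $\ell=1$, then $\sup_{d_z,\mathcal Z}\omega_{\mathcal Z}(\varepsilon)\asymp\varepsilon^{2/(d+3)}$. For each $\alpha>2/(d+3)$, there is a fixed solid cube $\mathcal Z$ with $\omega_{\mathcal Z}(\varepsilon)\ge c_\alpha\varepsilon^\alpha$.*

For $\ell\ge2$, one missing bit is therefore as costly as any number of missing continuous features. For the ordinary ReLU, rich label sets are strictly worse.

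In part 2, the envelope $g^\vee$ is a difference of convex functions, and the next theorem applies. For $u:\mathbb R^d\to\mathbb R$, define
$$\|u\|_{(\ell)}=\inf\Big\{\int(1+|b|)^\ell\,d|\lambda|:\ u(x)=\int_{S^{d-1}\times\mathbb R}(w\cdot x-b)_+^\ell\,d\lambda(w,b)\ \text{ on }\mathbb R^d\Big\},$$
and put
$$q=(d+2\ell-1)/2>1.$$

**Theorem 4.** *Let $\varphi:\mathbb R^d\to\mathbb R$ be convex and $1$-Lipschitz, with $|\varphi(0)|\le1$. For each $\zeta\in C_c^\infty(\mathbb R^d)$ and $0<\delta\le1$, there is a smooth $U_\delta$ such that*
$$\|\zeta\varphi-\zeta U_\delta\|_\infty\le C_\zeta\,\delta,\qquad \|\zeta U_\delta\|_{(\ell)}\le C_\zeta\,\delta^{1-q}.\tag{2}$$
*Consequently, for all laws $\mu,\mu'$ on $\mathcal X$,*
$$|\mu\varphi-\mu'\varphi|\le C\,\eta(\mu,\mu')^{1/q}.\tag{3}$$
*Both exponents are optimal.*

For $\ell=1$ the norm in (2) is $\delta^{-(d-1)/2}$. The bound for general Lipschitz functions is $\delta^{-(d+1)/2}$, and Sobolev regularity of convex functions gives $\delta^{-d/2}$. The further gain comes from smoothing $\varphi$ over ellipsoids adapted to its curvature.

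**Theorem 5.** *Let $\mathcal G$ be the unit ball for a product kernel $k_{\mathcal X}k_{\mathcal Z}$. Suppose that $k_{\mathcal X}$ reproduces $H^s(\mathbb R^d)$ with $s>d/2+2$, and that $k_{\mathcal Z}$ is continuous and its Hilbert space contains the affine functions. Let $\eta$ be the maximum mean discrepancy for $k_{\mathcal X}$. Then, with constants depending on the kernels and on $\mathcal Z$,*
$$\omega_{\mathcal Z}(\varepsilon)\asymp\varepsilon^{2/(2s-1)},\qquad 0<\varepsilon\le1.$$
*If both kernels are instead Gaussian, no bound $\omega_{\mathcal Z}(\varepsilon)\le C\varepsilon^\alpha$ with $\alpha>0$ holds.*

### C. A Geometric Consequence

**Corollary 6.** *Let $D\ge3$. Let $\tau$ be an even signed measure on $S^{D-1}$ with total variation at most one, and suppose that $\big|\int|u\cdot v|\,d\tau(v)\big|\le\varepsilon$ for every unit vector $u$. Then the support function of any origin-symmetric convex body $M$ in the unit ball satisfies*
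$$|\tau h_M|\le C_D\,\varepsilon^{2/D}.\tag{4}$$
*Consequently, let two origin-symmetric convex bodies lie between the centered balls of radii $r$ and $R$. If the volumes of their projections onto each hyperplane differ by at most $\varepsilon$, then their Hausdorff distance is at most $C_{D,r,R}\,\varepsilon^{2/D^2}$.*

The best earlier exponents known to us for the last statement are those below $2/(D(D+1))$ [13]. We do not claim that $2/D^2$ is optimal.

## V. Handling the Proxy Gap

The prior check in [1, Section V] compares a calibrated version of $\eta$ with a threshold of order $n^{-1/2}$. The next result states what a small proxy certifies.

**Corollary 7.** *Let $\mathcal G=\mathcal G_1$ and $\eta=\eta(\pi_l(x),\pi_u(x))$.*

1. *Under Assumption 2, if $\mathbf D_l$ contains $K$ distinct labels, then*
$$\xi\le C\min\{K\eta^{2/(d+1)},\ \eta^{2/(d+3)}\}+Cm^{-1/2}.$$
2. *For each $n$, there are laws $\pi$ and $\mu'$ such that independent samples $\mathbf D_l\sim\pi^n$ and $\mathbf D_u\sim(\mu')^n$ satisfy, for every $\mathcal F$,*
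$$\mathbb E\eta\le Cn^{-1/2},\qquad \mathbb E\xi\ge c\operatorname{diam}(\mathcal Z)\,n^{-1/(d+1)}.$$

Under covariate shift, the proxy can thus have the order of sampling noise while the cost exceeds the threshold by a power of $n$. Formula (1) gives a remedy. Maximizing a two-layer critic over $z$ before comparing the marginals yields the smallest upper bound on $\bar\xi$ that uses no labels.

## VI. Conclusion

We determined how well agreement of the observed features guarantees a consistent imputation. Wasserstein distances lose nothing, two-layer and Matérn critics lose an explicit power, and Gaussian kernels admit no power bound. Our constants depend on $d$. For the ordinary ReLU and a solid cube of fixed dimension, the exact exponent remains open. It lies between $2/(d+3)$ and $2/(d+1)$, and cubes of large dimension bring it arbitrarily close to the former.

## References

[1] Y. Wang and S. Shahrampour, "Theoretical analysis of measure consistency regularization for partially observed data," arXiv:2602.01437, 2026.

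[2] S. Arora, R. Ge, Y. Liang, T. Ma, and Y. Zhang, "Generalization and equilibrium in generative adversarial nets (GANs)," *ICML*, 2017.

[3] C. Villani, *Optimal Transport: Old and New*. Springer, 2008.

[4] V. Strassen, "The existence of probability measures with given marginals," *Ann. Math. Statist.*, 1965.

[5] C. Gentry and D. Wichs, "Separating succinct non-interactive arguments from all falsifiable assumptions," *STOC*, 2011.

[6] P. Zhang, Q. Liu, D. Zhou, T. Xu, and X. He, "On the discrimination-generalization tradeoff in GANs," *ICLR*, 2018.

[7] F. Bach, "Breaking the curse of dimensionality with convex neural networks," *JMLR*, 2017.

[8] Y. Yang and D.-X. Zhou, "Optimal rates of approximation by shallow ReLU$^k$ neural networks and applications to nonparametric regression," *Constr. Approx.*, 2024.

[9] T. Mao, J. W. Siegel, and J. Xu, "Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform," arXiv:2408.10996.

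[10] S. G. Bobkov and F. Götze, "Quantified Cramér–Wold continuity theorem for the Kantorovich transport distance," arXiv:2412.10276.

[11] J. Bourgain and J. Lindenstrauss, "Projection bodies," in *Geometric Aspects of Functional Analysis*. Springer, 1988.

[12] D. Hug and R. Schneider, "Stability results involving surface area measures of convex bodies," *Rend. Circ. Mat. Palermo Suppl.*, 2002.

[13] M. Kiderlen, "Stability results for convex bodies in geometric tomography," *Indiana Univ. Math. J.*, 2008.

[14] G. Ongie, R. Willett, D. Soudry, and N. Srebro, "A function space view of bounded norm infinite width ReLU nets: The multivariate case," *ICLR*, 2020.

[15] B. Klartag, "On convex perturbations with a bounded isotropic constant," *Geom. Funct. Anal.*, 2006.

[16] S. Bubeck and R. Eldan, "The entropic barrier: A simple and optimal universal self-concordant barrier," *COLT*, 2015.

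[17] R. M. Dudley, "Metric entropy of some classes of sets with differentiable boundaries," *J. Approx. Theory*, 1974.

[18] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.

[19] A. Müller, "Integral probability metrics and their generating classes of functions," *Adv. Appl. Probab.*, 1997.

[20] C. Borell, "Convex measures on locally convex spaces," *Ark. Mat.*, 1974.

## Appendix: Omitted Proofs

### Proof of Theorem 2

The set $\mathcal B$ is closed, convex, symmetric and invariant under adding constants. By (1), $\kappa_K$ is the least constant such that every maximum of $K$ members of $\mathcal B$ lies in $\kappa_K\mathcal B$. The bound on the heads is immaterial: shift them together so that their maximum has range in $[0,\max\rho]$, and discard those that never attain it.

Such a maximum is $1$-Lipschitz for $\rho$. Kantorovich duality gives $\kappa\le\sup W_\rho/\eta$.

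For the converse, we use the Kakutani–Krein lattice argument. Let $u$ be $1$-Lipschitz for $\rho$. By Arzelà–Ascoli, the supremum defining $\rho(y,y')$ is attained in $\mathcal B$. Scaling and shifting gives $u_{y,y'}\in\mathcal B$ that equals $u$ at $y$ and $y'$.

Fix $\delta>0$. By compactness, for each $y$ a finite minimum $u_y$ of these functions satisfies $u_y\le u+\delta$ and $u_y(y)=u(y)$. A finite maximum of the $u_y$ is then within $\delta$ of $u$. Each $u_y$ lies in $\kappa\mathcal B$, so this maximum lies in $\kappa^2\mathcal B$. Hence $u\in\kappa^2\mathcal B$ and $W_\rho\le\kappa^2\eta$.

Finally, $1\le\kappa_{2^j}\le\kappa_2^j$, so $\kappa_2=1$ exactly when $\kappa=1$. ∎

### Proof of Theorem 4

Let $\nu$ be a signed measure on the ball of radius $2$, in any dimension. Then
$$|\nu u|\le C\|u\|_{(\ell)}\sup_{|w|=1,\,|b|\le3}|\nu(w\cdot x-b)_+^\ell|.\tag{5}$$
Indeed, a neuron with $b>3$ vanishes on this ball. A neuron with $b<-3$ is a polynomial there. By Lagrange interpolation in $b$, it is a combination of $\ell+1$ neurons with fixed biases in $[-3,-2]$ and coefficients $O(|b|^\ell)$.

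We first show that the cost of a bump depends only on its shortest axis.

**Lemma 8.** *Let $\Psi$ be smooth and supported in the ball of radius $R$. If $|y|\le R$ and $T\succeq I$ is symmetric, then*
$$\|\Psi(T(\cdot-y))\|_{(\ell)}\le C_R\|T\|^\ell\,\|\Psi\|_{C^{d+\ell+2}}.$$

*Proof.* Normalize the last norm to one. Fourier inversion gives $\Psi(u)=\int_{S^{d-1}}F_\theta(\theta\cdot u)\,d\theta$, where
$$F_\theta(a)=\frac1{2(2\pi)^d}\int_{\mathbb R}|r|^{d-1}\widehat\Psi(r\theta)e^{ira}\,dr.$$
The derivatives of $\widehat\Psi(r\theta)$ of order at most $\ell+2$ are $O((1+|r|)^{-d-\ell-2})$. Since $d\ge2$, the function $|r|^{d-1}r^{\ell+1}\widehat\Psi(r\theta)$ is bounded in $W^{\ell+2,1}(\mathbb R)$. Therefore
$$|F_\theta^{(\ell+1)}(a)|\le C_R(1+|a|)^{-\ell-2}.$$
As $F_\theta$ vanishes at $-\infty$, it follows that
$$\Psi(u)=\frac1{\ell!}\iint F_\theta^{(\ell+1)}(a)\,(\theta\cdot u-a)_+^\ell\,da\,d\theta.$$
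At $u=T(x-y)$, the neuron equals $|T\theta|^\ell(w\cdot x-b)_+^\ell$ with $|w|=1$ and $|b|\le R+|a|$. The weighted integral converges, which proves the lemma. ∎

**Smoothing.** Let $S$ be a closed centered ball containing $\operatorname{supp}\zeta$ in its interior. Put $\psi(p)=\max_{y\in S}(p\cdot y-\varphi(y))$. Taking $p$ to be a subgradient shows that
$$\varphi(x)=\max_{|p|\le1}(p\cdot x-\psi(p))\qquad\text{on }S.$$
We redefine $\varphi$ outside $S$ by this formula.

For $0<t\le1$, let $Q_{x,t}$ be the log-concave law on $\{|p|\le1\}$ with density proportional to $\exp((p\cdot x-\psi(p))/t)$. Taking moments under this law, define
$$U_t(x)=\mathbb E[p\cdot x-\psi(p)],\qquad V_t(x)=t^{-2}\operatorname{Var}(p\cdot x-\psi(p)),$$
$$J(x)=I+t^{-1}\operatorname{Cov}(p),\qquad A(x)=t^{-1}J(x).$$
Differentiation shows that $\partial_tU_t=-V_t$, and that $J$ is the Jacobian of $x\mapsto x+\mathbb E p$. Since $J\succeq I$, this map is injective. It moves points by at most one, so for each fixed ball $S'$,
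$$\int_{S'}\det J\,dx\le C_{S'}.\tag{6}$$
The eigenvalues of $J$ lie in $[1,2/t]$. Hence
$$\|J\|\le\min\{\det J,\ 2/t\}.\tag{7}$$

**Lemma 9.** *There is $r_0=r_0(d)\in(0,1]$ such that the following hold for all $y$, all $t\in(0,1]$ and $|u|\le r_0$, where $T=A(y)^{1/2}$.*

*(a) $|\varphi(y)-U_t(y)|\le Ct$.*

*(b) The function $u\mapsto V_t(y+T^{-1}u)$ and its derivatives are bounded by constants depending only on $d$ and the order.*

*(c) $\frac12A(y)\preceq A(y+T^{-1}u)\preceq2A(y)$.*

*Proof.* Work under $Q=Q_{y,t}$ and put
$$\mathcal E=\frac{\varphi(y)-p\cdot y+\psi(p)}t,\qquad Y=\frac{T^{-1}(p-\mathbb Ep)}t.$$
The function $\mathcal E$ is convex on the unit ball and has minimum zero. Dilating about a minimizer gives $\operatorname{vol}\{\mathcal E\le a\}\le a^d\operatorname{vol}\{\mathcal E\le1\}$ for $a\ge1$. Thus
$$Q(j\le\mathcal E<j+1)\le e^{1-j}(j+1)^d.$$
So every moment of $\mathcal E$ is bounded. Since $\varphi-U_t=t\,\mathbb E\mathcal E$, this proves (a).

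The vector $Y$ is centered and log-concave, with covariance at most $I$. Borell's lemma [20] gives $\mathbb Ee^{c_0|Y|}\le2$ for such vectors, with $c_0=c_0(d)>0$.

For $x=y+T^{-1}u$, the law $Q_{x,t}$ is proportional to $e^{u\cdot Y}Q$. Marking moments under this tilted law by a subscript $u$, we have
$$V_t(x)=\operatorname{Var}_u(u\cdot Y-\mathcal E),\qquad T^{-1}A(x)T^{-1}=I+\operatorname{Cov}_u(Y)-\operatorname{Cov}_0(Y).$$
These expressions and their derivatives are polynomials in $u$ and in ratios $\mathbb E[P(Y,\mathcal E)e^{u\cdot Y}]/\mathbb Ee^{u\cdot Y}$, with $P$ a polynomial. The denominators are at least one by Jensen's inequality. The numerators are bounded for $|u|\le c_0/4$ by Cauchy–Schwarz. This proves (b). The second expression is $I+O(|u|)$, which proves (c) for small $r_0$. ∎

**Decomposition into bumps.** Constants may now depend on $\zeta$. Fix $t$ and write
$$E(y,r)=\{x:|A(y)^{1/2}(x-y)|<r\}.$$
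Choose a maximal disjoint family $E(y_i,r_0/8)$ with $y_i\in S$. It is finite because $A$ is bounded above and below. Put $T_i=A(y_i)^{1/2}$. Lemma 9(c) has three consequences.

- The sets $E(y_i,r_0/2)$ cover $S$. Indeed, for $y\in S$, the set $E(y,r_0/8)$ meets some $E(y_i,r_0/8)$. Then $A(y_i)\preceq4A(y)$, so $|T_i(y-y_i)|<3r_0/8$.
- If $E(y_i,r_0)$ meets $E(y_j,r_0)$, then $\|T_jT_i^{-1}\|\le2$.
- Each $x$ lies in at most $C$ of the sets $E(y_i,r_0)$. The corresponding disjoint ellipsoids lie in $E(x,2r_0)$ and have volume comparable to it.

Take a smooth $\chi\ge0$ supported in $\{|u|<r_0\}$ and equal to one on $\{|u|\le r_0/2\}$. Put $\chi_i(x)=\chi(T_i(x-y_i))$ and define $\Psi_i$ by
$$\Psi_i(T_i(x-y_i))=\zeta(x)V_t(x)\frac{\chi_i(x)}{\sum_j\chi_j(x)}.$$
By these three facts, Lemma 9(b) and $\|T_i^{-1}\|\le1$, the $\Psi_i$ are uniformly bounded in $C^{d+\ell+2}$. The disjoint ellipsoids have volume comparable to $(\det A(y_i))^{-1/2}$ and lie in a fixed ball $S'$. Lemma 8 gives
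$$\|\zeta V_t\|_{(\ell)}\le C\sum_i\|A(y_i)\|^{\ell/2}\le C\int_{S'}\|A\|^{\ell/2}(\det A)^{1/2}\,dx.$$
By (7), the integrand is
$$t^{-(d+\ell)/2}\,\|J\|^{(\ell-1)/2}\,(\|J\|\det J)^{1/2}\le Ct^{-q}\det J.$$
Hence (6) yields $\|\zeta V_t\|_{(\ell)}\le Ct^{-q}$.

**Summing the scales.** We have $U_\delta=U_1+\int_\delta^1V_t\,dt$. The derivatives of $\zeta U_1$ are bounded because $p$ and $\psi$ are bounded. The map $t\mapsto\zeta V_t$ is continuous into $C^{d+\ell+2}$, so Lemma 8 justifies the triangle inequality for the integral. Therefore
$$\|\zeta U_\delta\|_{(\ell)}\le C+C\int_\delta^1t^{-q}\,dt\le C\delta^{1-q}.$$
With Lemma 9(a), this proves (2).

Now fix $\zeta$ equal to one on $\mathcal X$. By (5), $|\nu\varphi|\le C\delta+C\eta\delta^{1-q}$. For $0<\eta\le1$, take $\delta=\eta^{1/q}$. For $\eta=0$, let $\delta\to0$, and for $\eta>1$, use $|\nu\varphi|\le2$. This proves (3). Optimality is shown after Lemma 10. ∎

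### Proof of Theorem 3

**Upper bounds.** Inequality (3) applies, after scaling and shifting, to any convex Lipschitz function on $\mathcal X$, since it extends to one on $\mathbb R^d$. Let $g\in\operatorname{conv}\mathcal G_\ell$. By (1), it suffices to bound $\nu g^\vee$.

If $\ell\ge2$, the gradients of the functions $g(\cdot,z)$ are uniformly bounded and Lipschitz on $\mathcal X$. So $g^\vee+C|x|^2$ is convex and Lipschitz. Apply (3) to it and to $C|x|^2$.

If $\ell=1$, write $g(\cdot,z)=P_z-R_z$ with $P_z,R_z$ convex and $1$-Lipschitz. For finite $\mathcal Z$,
$$g^\vee=\max_z\Big(P_z+\sum_{z'\ne z}R_{z'}\Big)-\sum_{z'}R_{z'}.$$
Both terms are convex and $|\mathcal Z|$-Lipschitz. This proves part 2.

The upper bound in part 3 is the known Lipschitz estimate. By [9, Theorem 1], a function $u\in H^{(d+3)/2}(\mathcal X)$ lies in $C\|u\|_{H^{(d+3)/2}}$ times the closed symmetric convex hull of the ReLU neurons with $|w|=1$ and $|b|\le1$. The function $g^\vee$ is bounded and $1$-Lipschitz. Extending it and mollifying at scale $h$ gives $|\nu g^\vee|\le Ch+C\varepsilon h^{-(d+1)/2}$. Take $h=\varepsilon^{2/(d+3)}$.

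**Nearly invisible measures.** Let $\sigma_a$ be the uniform law on the sphere $|x|^2=a$. Fix an even integer $N>q+1$. For $a\in[1/4,1/2]$ and $0<h\le1/(8N)$, define
$$\nu_{a,h}=2^{1-N}\sum_{j=0}^N(-1)^j\binom Nj\sigma_{a+jh}.$$
Let $\tilde\nu_h$ be the average of $\nu_{a,h}$ over $a\in2h\mathbb Z\cap[1/4,1/2]$. For both signed measures, the positive and negative parts are probability measures.

**Lemma 10.** *The proxy is at most $Ch^q$ for $\nu_{a,h}$, and at most $Ch^{q+1}$ for $\tilde\nu_h$.*

*Proof.* The spherical mean of a polynomial of degree at most $\ell$ is a polynomial in $a$ of degree less than $N$. Such polynomials are therefore annihilated. By this fact, scaling and rotation invariance, it suffices to consider $(x_1-b)_+^\ell$ with $0\le b\le1$.

Put $r=\sqrt a$. Under $\sigma_a$, the density of $x_1$ is $c_dr^{2-d}(r^2-x_1^2)^{(d-3)/2}$. Substituting $x_1=b+(r-b)s$ gives
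$$\sigma_a(x_1-b)_+^\ell=(r-b)_+^q\,c_dr^{2-d}\int_0^1s^\ell\big[(1-s)(r+b+(r-b)s)\big]^{(d-3)/2}ds.$$
Since $r+b+(r-b)s\ge1/2$, this is $(a-b^2)_+^q$ times a smooth function of $(a,b)\in[1/4,1]\times[0,1]$.

When $|a-b^2|\le2Nh$, bound the $N$-th difference term by term. Otherwise, bound it by the $N$-th derivative. In both cases,
$$|\nu_{a,h}(x_1-b)_+^\ell|\le Ch^q\big(1+|a-b^2|/h\big)^{q-N}.$$
This proves the first claim. The last factor has bounded sum over $a\in2h\mathbb Z$, and the average has at least $c/h$ terms. This proves the second. ∎

Take $\nu=\nu_{1/4,h}$ and $a_*=1/4+(N-1)h$. The convex function $\varphi=\max\{|x|,\sqrt{a_*}\}$ satisfies $\nu\varphi\ge ch$, so (3) is sharp. By (5), any function within $ch/4$ of $\varphi$ on $\mathcal X$ has norm at least $c'h^{1-q}$. So (2) is sharp as well.

**Part 1.** Let $\mu,\mu'$ be the positive and negative parts of this $\nu$. Choose $z_0,z_1\in\mathcal Z$ at maximal distance, and put $e=(z_1-z_0)/|z_1-z_0|$. Then $e\cdot(z-z_0)\ge0$ on $\mathcal Z$. Let $\pi$ have marginal $\mu$, with label $z_1$ on the outermost sphere and $z_0$ elsewhere. Consider
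$$g(x,z)=\big(e\cdot(z-z_0)\big)\,(|x|^2-a_*).\tag{8}$$
Then $\pi g=2^{1-N}h\operatorname{diam}(\mathcal Z)$. Every $\pi'$ with marginal $\mu'$ has $\pi'g\le0$, because $|x|^2\le a_*$ on the support of $\mu'$.

The function $g$ is a cubic polynomial in $(x,e\cdot z)$ with bounded coefficients. After a cutoff, Lemma 8 and (5) in dimension $d+1$ give $|\pi g-\pi'g|\le Cd_{\mathcal G_\ell}(\pi,\pi')$. Hence $\bar\xi\ge ch\operatorname{diam}(\mathcal Z)$. Take $h=c\varepsilon^{1/q}$.

**Part 3, arbitrary label sets.** Let $\ell=1$ and $\mu-\mu'=\tilde\nu_h$, so that $\eta\le Ch^{(d+3)/2}$. The value $|x|^2$ is an even multiple of $h$ under $\mu$ and an odd multiple under $\mu'$. Take $\mathcal Z=\operatorname{supp}\mu$ and $\theta$ uniform on the unit sphere. Then
$$g(x,z)=-\mathbb E_\theta(\theta\cdot x-\theta\cdot z)_+=-c|x-z|$$
belongs to the closed convex hull of $\mathcal G_1$. Its envelope is zero under $\mu$ and at most $-ch/2$ under $\mu'$. By (1), the choice $h=c\varepsilon^{2/(d+3)}$ gives $\omega_{\mathcal Z}(\varepsilon)\ge c\varepsilon^{2/(d+3)}$.

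**Part 3, a fixed cube.** Here the labels store digits. Fix an integer $r\ge1$ and allow constants to depend on it. For a large integer $L$, use the same measures with $h=L^{-r}/2$.

Let $k=d(r+1)+d(r+1)^2+r$ and $\mathcal Z=[-k^{-1/2},k^{-1/2}]^k$. Name the coordinates of $L^2\sqrt k\,z\in[-L^2,L^2]^k$ as
$$a_{ji},\quad b_{jii'}\quad(j\le d;\ i,i'\le r+1),\qquad c_i\quad(i\le r).$$
Let $\Delta(z)$ be the sum of their distances to $\mathbb Z$. Put
$$y_j=\sum_iL^{-i}a_{ji},\qquad s=\sum_{j,i,i'}L^{-i-i'}b_{jii'}-\sum_iL^{-i}c_i,\qquad P=\sum_{j,i,i'}(b_{jii'}-a_{ji}a_{ji'})^2,$$
and define
$$g(x,z)=-\|x-y\|_1-|s|-P-C_1L^6\Delta.$$
The first three terms are $O(L^6)$-Lipschitz in $(a,b,c)$. For large $C_1$, rounding these coordinates to the nearest integers does not decrease $g$. At an integer point, either $P\ge1$, or $P=0$ and $s\in|y|^2+2h\mathbb Z$.

Suppose that $|x|^2$ is an odd multiple of $h$. At an integer point with $P=0$ and $\|x-y\|_1\le1$, we have $|s|\ge h-3\|x-y\|_1$. At all other integer points, $g\le-1$. Hence $g^\vee(x)\le-h/3$.

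Suppose that $|x|^2$ is an even multiple of $h$. Let $a_{ji}$ be the signed base-$L$ digits of $x_j$, let $b_{jii'}=a_{ji}a_{ji'}$, and let $c_i$ be the digits of $|x|^2$. This gives $g^\vee(x)\ge-3dL^{-r-1}$. For $L\ge36d$, we conclude that $\tilde\nu_hg^\vee\ge h/6$.

It remains to bound the size of $g$. Each summand of $\Delta$ has $O(L^2)$ knots and slopes $O(L^2)$ as a function of $z$, so it is a combination of neurons of total weight $O(L^4)$. The absolute values have weight $O(L)$. The quartic polynomial $P$ has coefficients $O(L^8)$ in $z$ and is covered by Lemma 8. Therefore $|\pi g-\pi'g|\le CL^{10}d_{\mathcal G_1}(\pi,\pi')$.

Labeling $\mu$ by maximizers of $g$ now gives $\bar\xi\ge cL^{-r-10}$, while $\eta\le CL^{-r(d+3)/2}$. Choosing $L\asymp\varepsilon^{-2/(r(d+3))}$ yields
$$\omega_{\mathcal Z}(\varepsilon)\ge c\,\varepsilon^{\frac2{d+3}(1+10/r)}.$$
Take $r$ large enough that this exponent is at most $\alpha$. ∎

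### Proof of Theorem 5

The slices $g(\cdot,z)$ are bounded in $H^s$, and hence in $C^2$. As before, $g^\vee+C|x|^2$ is convex and Lipschitz. For integers $j\ge1$, Lemma 9(b), (6) and (7) give
$$\|\zeta V_t\|_{H^j}^2\le C\int_S\|A\|^j\,dx\le Ct^{1-2j}.$$
Interpolation yields $\|\zeta V_t\|_{H^s}\le Ct^{1/2-s}$. Thus $|\nu\varphi|\le C\delta+C\varepsilon\delta^{3/2-s}$ for convex $1$-Lipschitz $\varphi$. The choice $\delta=\varepsilon^{2/(2s-1)}$ proves the upper bound.

For the lower bound, use $\nu_{1/4,h}$ with an even $N>s$. The critic (8), after a cutoff in $x$, has bounded norm, so $\bar\xi\ge ch$. The map $u\mapsto(a\mapsto\sigma_au)$ is bounded from $H^s(\mathbb R^d)$ to $H^s([1/4,1])$. For integer $s$ this follows from polar coordinates, and the other cases follow by interpolation. Extend the image to $\mathbb R$ and apply Cauchy–Schwarz to its Fourier transform:
$$\eta^2\le C\int_{\mathbb R}\min\{1,|hr|^{2N}\}(1+r^2)^{-s}\,dr\le Ch^{2s-1}.$$
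Take $h=c\varepsilon^{2/(2s-1)}$.

A Gaussian kernel space embeds in every $H^s$, so the last estimate holds for every $s$, with $N$ chosen accordingly. The product space contains (8) multiplied by $k_{\mathcal X}(x,0)k_{\mathcal Z}(z,0)$, with bounded norm. This function has the same signs as (8), so again $\bar\xi\ge ch$. Since $s$ is arbitrary, no power bound holds. ∎

### Proof of Corollary 6

We may assume $0<\varepsilon\le1$. Put $d=D-1$ and $\ell=1$, so that $q=D/2$. Take a smooth even partition of unity $\chi_1,\dots,\chi_D$ on the sphere, with $\chi_i$ vanishing near $\{v_i=0\}$. It suffices to treat $\chi_Dh_M$. Writing $v=(v',v_D)$, we have
$$\chi_D(v)h_M(v)=|v_D|\,(\zeta\varphi)(v'/v_D),\qquad \varphi(x)=h_M(x,1),$$
for a fixed $\zeta\in C_c^\infty(\mathbb R^d)$.

Let $\lambda$ represent $\zeta U_\delta$ as in Theorem 4. The function $u(v)=|v_D|(\zeta U_\delta)(v'/v_D)$ is within $C\delta$ of $\chi_Dh_M$ and vanishes near $\{v_D=0\}$. For $v_D\neq0$,
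$$2u(v)=\int|w\cdot v'-bv_D|\,d\lambda-|v_D|\int b\,d\lambda+\operatorname{sgn}(v_D)\,v'\cdot\int w\,d\lambda.$$
Continuity across $v_D=0$ forces $\int w\,d\lambda=0$, and the identity then holds on the whole sphere. Hence $|\tau u|\le C\varepsilon\delta^{1-D/2}$. Taking $\delta=\varepsilon^{2/D}$ proves (4).

For bodies $M_1,M_2$, let $\tau$ be the difference of their surface area measures. By Cauchy's projection formula, a constant multiple of $\tau$ satisfies the hypothesis of (4). We use Diskant's stability estimate in the following form (see [12]): for convex bodies between the balls of radii $r$ and $R$, if $|\tau h_{M_i}|\le\varepsilon'$ for $i=1,2$, then $M_1$ is within Hausdorff distance $C_{D,r,R}(\varepsilon')^{1/D}$ of a translate of $M_2$. Apply it with $\varepsilon'=C\varepsilon^{2/D}$. Taking even parts of the support functions removes the translation. ∎

### Proof of Corollary 7

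For part 1, restrict the imputations to the $K$ observed labels. Then combine the upper bounds in the proof of Theorem 3 with Lemma 1.

For part 2, use the laws from part 1 of Theorem 3 with $h=cn^{-1/(d+1)}$. The population proxy is $O(n^{-1/2})$, and by symmetrization, sampling adds $O(n^{-1/2})$ in expectation. For the critic (8), every imputation has $\pi_u^fg\le0$. Hence $\xi\ge c\,\pi_lg$, and
$$\mathbb E\xi\ge c\,\pi g\ge c'\operatorname{diam}(\mathcal Z)\,n^{-1/(d+1)}.\qquad∎$$
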